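\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\mes}{\mathrm{meas}}
\newcommand{\Div}{\mathrm{div}\,}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\fin}{\hfill$\diamond$\par\medskip}

\begin{document}

\begin{center}
{\Large\bf Micromotions and local controllability under a rank condition
for a swimmer in a 2-$D$ or 3-$D$ Navier--Stokes fluid:\\ a short proof\par}
\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Cannarsa and Khapalov described the small-time motion of a swimmer driven by
internal forces in a Navier--Stokes fluid. They showed that, under a rank
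condition, a body part or the center of mass is locally controllable near its
drifting trajectory. We give a short proof of these results in their setting:
a bounded Lipschitz domain with initial velocity in $L^2$ in 2-$D$, or a
bounded $C^2$ domain with initial velocity in $H^1_0$ in 3-$D$. Controllability
follows, in both dimensions at once, from an energy estimate for the difference
of two motions, a time-independent test function and the contraction principle.
No derivative with respect to the controls is needed for it. The argument also
removes the regularity assumption on the shape of the body parts and, under the
same rank condition, gives a reachable ball of radius proportional to $T^2$ at
every small time $T$.
\end{abstract}

\section{Problem formulation and main results}

Our purpose is to give a simple proof of the theorems of Cannarsa and Khapalov
\cite{CK} on the micromotions and local controllability of a bio-mimetic
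swimmer. In their model a fluid of viscosity $\nu>0$, with velocity $u$ and
pressure $p$, fills a bounded domain $\Omega\subset\R^d$, $d=2,3$. The swimmer
is a chain of $n\ge2$ sets $S(z_i(t))$, each carried along with the mean
velocity of the fluid that it covers:
\begin{equation}\label{nse}
\left\{\begin{array}{ll}
u_t-\nu\Delta u+(u\cdot\nabla)u+\nabla p=f,\quad \Div u=0
 &\mbox{in }(0,T)\times\Omega,\\
u=0&\mbox{on }(0,T)\times\partial\Omega,\\
u(0,\cdot)=u_0&\mbox{in }\Omega,
\end{array}\right.
\end{equation}
\begin{equation}\label{ode}
\dot z_i=M_{z_i}u,\quad z_i(0)=z_{i,0},\quad i=1,\dots,n,
\qquad\mbox{where}\quad
M_\eta\varphi:=\frac1{\mes(S(0))}\int_{S(\eta)}\varphi\,dx .
\end{equation}
Write $z=(z_1,\dots,z_n)$ and $z_0=(z_{1,0},\dots,z_{n,0})$. Two assumptions
concern the body.
\begin{description}
\item[(A1)] {\em $S(\eta)=\eta+S(0)$ for $\eta\in\R^d$, where $S(0)$ is a
nonempty open subset of a ball $B_r(0)$ and has its center of mass at $0$.}
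\item[(A2)] {\em $z_0$ belongs to the set of admissible configurations}
$$
\cA=\{z\;|\;\overline{S(z_i)}\subset\Omega\mbox{ for all }i,\quad
|z_i-z_k|>2r\mbox{ for }i\ne k\}.
$$
\end{description}

The force depends linearly on $N=2n-3$ controls $v=(v_1,\dots,v_N)$:
\begin{equation}\label{force}
f(t,\cdot)=F(z(t),v),\qquad F(z,v)=\sum_{j=1}^N v_jF_j(z).
\end{equation}
Let $\xi_i$ be the characteristic function of $S(z_i)$. The rotational forces
($i=2,\dots,n-1$) and the elastic forces ($i=2,\dots,n$) are, respectively,
\begin{align*}
F_{i-1}(z)&=(\xi_{i-1}-\xi_i)P_i(z_{i-1}-z_i)
-(\xi_{i+1}-\xi_i)\frac{|z_{i-1}-z_i|^2}{|z_{i+1}-z_i|^2}\,Q_i(z_{i+1}-z_i),\\
F_{n-3+i}(z)&=(\xi_{i-1}-\xi_i)(z_i-z_{i-1}).
\end{align*}
Here $P_ix=Q_ix=(x_2,-x_1)$ in 2-$D$, and
$P_ix=-Q_ix=[(z_{i-1}-z_i)\times(z_{i+1}-z_i)]\times x$ in 3-$D$. Thus
$F_j(z_0)$ is the function $f_j(0,\cdot)$ of \cite{CK}. The proofs of our
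theorems use only the fact that
\begin{equation}\label{struct}
F_j(z)=\sum_{i=1}^n c_{ji}(z)\,\xi_i,\quad
\mbox{with $c_{ji}(z)\in\R^d$ smooth where $z_1,\dots,z_n$ are distinct.}
\end{equation}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of
$L^2(\Omega)$, and we extend functions by zero outside $\Omega$. As in
\cite{Temam}, $\cV$ is the space of divergence-free fields in
$[C_c^\infty(\Omega)]^d$, its closures in $L^2$ and $H_0^1$ are $H$ and $V$,
and $P_H$ is the orthogonal projection of $[L^2(\Omega)]^d$ onto $H$. We put
$b(u,w,\phi)=((u\cdot\nabla)w,\phi)$. The initial velocity is fixed, and we
assume:
\begin{description}
\item[(A3)] {\em Either $d=2$, $\partial\Omega$ is locally Lipschitz and
$u_0\in H$; or $d=3$, $\partial\Omega$ is of class $C^2$ and $u_0\in V$.}
\end{description}
A solution of (\ref{nse}) is a field
\begin{equation}\label{class}
u\in C([0,T];H)\cap L^2(0,T;V)\quad(d=2),\qquad u\in C([0,T];V)\quad(d=3)
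\end{equation}
such that
$$
(u(t)-u_0,\phi)+\int_0^t\big[\nu(\nabla u,\nabla\phi)+b(u,u,\phi)\big]ds
=\int_0^t(f,\phi)\,ds\qquad\forall\,\phi\in V,\ t\in[0,T].
$$
For the coupled system we also require $z\in C([0,T];\cA)$ and read (\ref{ode})
in integral form. All controls in this paper are constant in time.

\begin{thm}[Well-posedness]\label{wp}
Assume {\rm(A1)--(A3)}. There is $T^*\in(0,1]$ such that, for every $v\in\R^N$
with $|v|\le1$, system (\ref{nse})--(\ref{force}) has a unique solution
$(u(\cdot\,;v),z(\cdot\,;v))$ on $[0,T^*]$.
\end{thm}

This is due to Khapalov, Cannarsa, Priuli and Floridia \cite{KCPF}, under an
additional hypothesis on the thickness of the symmetric difference of $S(0)$
and its shifts. That hypothesis, called (H2) in \cite{KCPF} and \cite{CK}, is
not needed anywhere below. To make this clear we include a brief proof of
Theorem~\ref{wp}.

Let $(u^*,z^*)$ be the drifting solution, which corresponds to $v=0$. Define
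$\beta_j=(\beta_{j,1},\dots,\beta_{j,n})\in(\R^d)^n$ by
$$
\beta_{j,i}=\frac1{\mes(S(0))}\int_{S(z_{i,0})}P_HF_j(z_0)\,dx .
$$

\begin{thm}[Micromotions]\label{mm}
Assume {\rm(A1)--(A3)}.

{\rm(i)} There is a nondecreasing function $\omega$, with $\omega(t)\to0$ as
$t\to0$, such that for all $|v|,|\tilde v|\le1$ and $t\in[0,T^*]$
\begin{equation}\label{key}
\Big|z(t;v)-z(t;\tilde v)-\frac{t^2}2\sum_{j=1}^N(v_j-\tilde v_j)\beta_j\Big|
\le\omega(t)\,t^2\,|v-\tilde v|.
\end{equation}

{\rm(ii)} Fix a unit vector $a\in\R^N$. For $|h|\le1$ and $t\in[0,T^*]$,
\begin{equation}\label{ckform}
z(t;ha)=z^*(t)+\frac{ht^2}2\sum_{j=1}^Na_j\beta_j+ht^2\rho(t)+h\zeta(h,t),
\end{equation}
where $\rho$ does not depend on $h$, $\|\rho\|_{C[0,t]}\le\omega(t)$, and
$\|\zeta(h,\cdot)\|_{C[0,T^*]}\to0$ as $h\to0$.
\end{thm}

\begin{rem}\rm
Part (ii) is Theorem 3 of \cite{CK}, with two points of notation settled.
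Formula (17) there is printed with $z_i(0)$ in place of $z_i^*(t)$. The two
agree if $u_0=0$. In general the case $h=0$ shows that $z_i^*(t)$ must be
meant, and this is what appears in formula (62) of \cite{CK}. Also, the
integral in (17) is over $S(z_i^*(\tau))$ with $\tau$ unspecified. We take
$\tau=0$, as in the rank conditions of \cite{CK}; the choice $\tau=t$ would only
add to $\rho$ a function that tends to $0$ with $t$.
\end{rem}

The controllability results rely on part (i) alone.

\begin{thm}[Local controllability]\label{lc}
Assume {\rm(A1)--(A3)}. Let $L:(\R^d)^n\to\R^m$ be linear, and let
$J\subset\{1,\dots,N\}$ have $m$ elements. Suppose that the matrix $\Lambda$
with columns $L\beta_j$, $j\in J$, is invertible, and put
$\sigma=\|\Lambda^{-1}\|^{-1}$. Then there is $T_0\in(0,T^*]$ with the following
property. If $0<T\le T_0$ and $X\in\R^m$ satisfies
$$
|X-Lz^*(T)|\le\sigma T^2/4,
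$$
then $Lz(T;v)=X$ for exactly one $v\in\R^N$ with $|v|\le1$ and $v_j=0$ for
$j\notin J$.
\end{thm}

Taking $Lz=z_i$ and $Lz=z_c:=\frac1n\sum_iz_i$ gives Theorems 4--7 of
\cite{CK}.

\begin{cor}[Local controllability of $z_i$ and local locomotion: 2-$D$ and
3-$D$ cases]\label{cor}
Assume {\rm(A1)--(A3)}, and let $J\subset\{1,\dots,N\}$ have $d$ elements.

{\rm(a)} Suppose that, for some $i$, the vectors
$\int_{S(z_{i,0})}P_HF_j(z_0)\,dx$, $j\in J$, are linearly independent. Then
there is $c>0$ such that, for all sufficiently small $T>0$,
$$
B_{cT^2}(z_i^*(T))\subset
\{z_i(T;v)\;|\;v\in\R^N,\ |v|\le1,\ v_j=0\mbox{ for }j\notin J\}.
$$

{\rm(b)} If the vectors $\sum_{i=1}^n\int_{S(z_{i,0})}P_HF_j(z_0)\,dx$,
$j\in J$, are linearly independent, then the same conclusion holds with the
center of mass $z_c$ in place of $z_i$.
\end{cor}

\begin{rem}\rm
As in \cite[Remark 1.1]{CK}, the parts may have different orientations, shapes
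and sizes. The averages in (\ref{ode}) and in $\beta_{j,i}$ are then taken over
the $i$-th part, and normalizing factors go into the $c_{ji}$. The proofs of
Theorems \ref{wp}--\ref{lc} do not change.
\end{rem}

The main idea is to compare two motions directly. Let $w$ be the difference of
their fluid velocities and $\delta$ the difference of their controls. An energy
estimate shows that $\|w(t)\|\le Ct|\delta|$. It closes because a moving
characteristic function, although not Lipschitz in $L^2$, is Lipschitz as a
functional on $V$. The swimmer feels $w$ only through averages, so we need only
the {\em weak} limit of $w(t)/t$ as $t\to0$. Against a fixed smooth test
function, viscosity and convection contribute at most a multiple of
$t^2|\delta|$ to $w(t)$. Hence this limit is $P_HF(z_0,\delta)$, and one
integration in time gives (\ref{key}).

The paper is arranged as follows. Section 2 contains the estimates for two
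motions. Section 3 proves Theorems \ref{mm}(i) and \ref{lc}. Section 4 supplies
two complements, the splitting (\ref{ckform}) of the remainder and
Theorem~\ref{wp}. Section 5 gives an example.

\head{Prior related results on swimming controllability.}
For the nonstationary Stokes equations, local controllability of this type of
swimmer was proved by Khapalov \cite{Kh07}, \cite[Ch.~14]{Kh10}. The
Navier--Stokes case is due to \cite{CK}. The model, the rank condition, the
leading term in (\ref{key}) and the plan of deducing controllability from that
term all come from these works. The subject is also treated in the monograph
\cite{Kh21}, whose text we have not consulted. Our comparison, and all numbers
quoted from \cite{CK}, refer to the arXiv version of that paper; we know of no
different proof.

The argument in \cite{CK} differentiates $u$ with respect to the controls by
means of the theory of linear parabolic systems, and derives Volterra equations
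for the derivatives of the $z_i$. It finds their small-time behavior from an
expansion in Stokes eigenfunctions and concludes by a topological argument.
Further estimates deal with $u_0\ne0$ and with $d=3$. None of these steps
occurs in our proof of controllability. A derivative appears only in
Section~4.1, because (\ref{ckform}) itself asserts that one exists.

Our tools are classical. Lemma \ref{energy} is the computation in the usual
uniqueness proof for the Navier--Stokes equations \cite[Ch.~III]{Temam}.
Section 3.2 is the contraction proof of the inverse function theorem, whose use
for Lipschitz perturbations of linear maps is familiar from Graves
\cite{Graves}.

\begin{rem}[Swimmers modeled by ODE's]\rm
For controllability of swimming models that reduce to ordinary differential
equations, see, e.g., Alouges, DeSimone and Lefebvre \cite{ADL} (2008) and
Sigalotti and Vivalda \cite{SV} (2010).
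\end{rem}

\section{Estimates for two motions: 2-$D$ and 3-$D$ cases}

The letter $C$ denotes constants that depend only on
$\Omega,\nu,S(0),r,n,u_0$ and $z_0$. They never depend on time or on the
controls.

\begin{lem}\label{avg}
For $\eta,\tilde\eta\in\R^d$, $z,\tilde z\in\cA$, $v\in\R^N$,
$\varphi\in[L^2(\Omega)]^d$ and $\phi\in V$,
\begin{align}
|M_\eta\varphi|&\le C\|\varphi\|,&
|(M_\eta-M_{\tilde\eta})\phi|&\le C|\eta-\tilde\eta|\,\|\nabla\phi\|,
\label{M}\\
\|F(z,v)\|&\le C|v|,&
|(F(z,v)-F(\tilde z,v),\phi)|&\le C|v|\,|z-\tilde z|\,\|\nabla\phi\|.
\label{F}
\end{align}
\end{lem}

\head{Proof:}
The vector $M_\eta\varphi$ is the mean of $\varphi(\eta+\cdot)$ over $S(0)$.
Hence (\ref{M}) follows from the Cauchy--Schwarz inequality and the elementary
bound
$$
\|\phi(\eta+\cdot)-\phi(\tilde\eta+\cdot)\|_{L^2(\R^d)}
\le|\eta-\tilde\eta|\,\|\nabla\phi\|_{L^2(\R^d)},
$$
valid on $H^1(\R^d)$ \cite[Proposition 9.3]{Brezis}. The closure of $\cA$ is a
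compact subset of the open set where the $c_{ji}$ are smooth, so they are
bounded and Lipschitz on $\cA$. Now (\ref{F}) follows from (\ref{struct}),
(\ref{M}) and Poincar\'e's inequality, since
$(F_j(z),\phi)=\mes(S(0))\sum_ic_{ji}(z)\cdot M_{z_i}\phi$.
\fin

We use the following standard facts about the uncoupled system (\ref{nse}); see
\cite[Ch.~III, \S3, in particular Theorems 3.1, 3.2 and 3.11]{Temam}. Under
(A3), for each $R>0$ there are $T_1\in(0,1]$ and $C_R$ such that, for any
$T\le T_1$ and any given $f$ with $\|f\|_{L^\infty(0,T;L^2)}\le R$, system
(\ref{nse}) has a unique solution in the class (\ref{class}), and
\begin{equation}\label{apriori}
\max_{[0,T]}\|u\|+\int_0^T\|\nabla u\|^q\,dt\le C_R,
\qquad q:=\frac4{4-d}\in\{2,4\}.
\end{equation}
This is the energy bound if $d=2$, and it follows from the local $V$-bound for
strong solutions if $d=3$. We fix $R$ to be the first constant in (\ref{F}), so
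that (\ref{apriori}) applies whenever $|v|\le1$. Moreover, for $u,w,\phi\in V$,
\begin{equation}\label{lady}
b(u,w,\phi)=-b(u,\phi,w),\qquad
\|w\|_{L^4}\le C\|w\|^{1-d/4}\|\nabla w\|^{d/4}.
\end{equation}

Let $u$ and $\tilde u$ solve (\ref{nse}) with forces $f$ and $\tilde f$. Then
$w=u-\tilde u$ and $g=f-\tilde f$ satisfy
\begin{equation}\label{W}
(w(t),\phi)+\int_0^t\big[\nu(\nabla w,\nabla\phi)+b(u,w,\phi)
+b(w,\tilde u,\phi)\big]ds=\int_0^t(g,\phi)\,ds,\qquad\phi\in\cV.
\end{equation}

\begin{lem}\label{energy}
Let $u,\tilde u$ be in the class (\ref{class}) and $g\in L^\infty(0,T;L^2)$.
If any $w\in L^\infty(0,T;H)\cap L^2(0,T;V)$ satisfies (\ref{W}) for a.e.\ $t$,
then it has a representative in $C([0,T];H)$, and
$$
\|w(t)\|^2+\nu\int_0^t\|\nabla w\|^2ds
\le\int_0^t\big[C\|\nabla\tilde u\|^q\|w\|^2+2(g,w)\big]ds.
$$
\end{lem}

\head{Proof:}
By (\ref{lady}), the two $b$-terms in (\ref{W}) are at most
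$C(\|u\|_{L^4}+\|\tilde u\|_{L^4})\|w\|_{L^4}\|\nabla\phi\|$. The coefficient
of $\|\nabla\phi\|$ lies in $L^2(0,T)$: for $d=2$ all three fields belong to
$L^4(0,T;L^4)$, and for $d=3$ the fields $u,\tilde u$ are bounded in
$V\subset L^4$. Thus $w_t\in L^2(0,T;V')$. Consequently $w\in C([0,T];H)$,
$w(0)=0$ and $\frac d{dt}\|w\|^2=2\langle w_t,w\rangle$
\cite[Ch.~III, Lemma 1.2]{Temam}. It remains to note that $b(u,w,w)=0$ and, by
(\ref{lady}) and Young's inequality,
$$
|b(w,\tilde u,w)|\le C\|\nabla\tilde u\|\,\|w\|^{2-d/2}\|\nabla w\|^{d/2}
\le\frac\nu2\|\nabla w\|^2+C\|\nabla\tilde u\|^q\|w\|^2.
\eqno\diamond
$$

Now let $(u,z)$ and $(\tilde u,\tilde z)$ solve the coupled system on $[0,T]$,
$T\le T_1$, with controls $|v|,|\tilde v|\le1$. Put
$$
w=u-\tilde u,\qquad y=z-\tilde z,\qquad\delta=v-\tilde v.
$$
Then $y(0)=0$, identity (\ref{W}) holds, and
\begin{align}
\dot y_i&=M_{z_i}w+(M_{z_i}-M_{\tilde z_i})\tilde u,\label{Y}\\
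g&=F(z,\delta)+\big[F(z,\tilde v)-F(\tilde z,\tilde v)\big].\label{G}
\end{align}

\begin{lem}\label{two}
For $t\in[0,T]$,
$$
|z(t)-z_0|\le Ct,\qquad
\|w(t)\|^2+\int_0^t\|\nabla w\|^2ds\le Ct^2|\delta|^2,\qquad
|y(t)|\le Ct^2|\delta|.
$$
\end{lem}

\head{Proof:}
The first bound follows from (\ref{ode}), (\ref{M}) and (\ref{apriori}). By
(\ref{Y}) and (\ref{M}), $|\dot y|\le C\|w\|+C\|\nabla\tilde u\|\,|y|$.
Gronwall's inequality and (\ref{apriori}) therefore give
\begin{equation}\label{yw}
|y(t)|\le C\int_0^t\|w\|\,ds.
\end{equation}
In particular, $\int_0^t|y|^2ds\le C\int_0^t\|w\|^2ds$. By (\ref{G}) and
(\ref{F}),
$$
2(g,w)\le C|\delta|\,\|w\|+C|y|^2+\frac\nu2\|\nabla w\|^2.
$$
Set $E(t)=\|w(t)\|^2+\frac\nu2\int_0^t\|\nabla w\|^2ds$ and
$\mu(t)=\max_{[0,t]}\|w\|$. Lemma \ref{energy} yields
$$
E(t)\le C\int_0^t(1+\|\nabla\tilde u\|^q)E\,ds+C|\delta|\,t\mu(t).
$$
The last term is nondecreasing in $t$, so Gronwall's inequality and
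(\ref{apriori}) give $\max_{[0,t]}E\le C|\delta|\,t\mu(t)$. Since
$\mu(t)^2\le\max_{[0,t]}E$, we get $\mu(t)\le Ct|\delta|$, and then
$E(t)\le Ct^2|\delta|^2$. The bound for $y$ follows from (\ref{yw}).
\fin

\section{Proofs of Theorems \ref{mm}(i) and \ref{lc}}

We keep the notation of Lemma \ref{two}, with $T=T^*\le T_1$.

\subsection{Proof of Theorem \ref{mm}(i)}

\noindent{\bf Step 1: the fluid.}
Let $e(t)=w(t)-tP_HF(z_0,\delta)\in H$. By Lemma \ref{two} and (\ref{F}),
$\|e(t)\|\le Ct|\delta|$. Fix $\phi\in\cV$ and move all derivatives in
(\ref{W}) onto $\phi$:
$$
(e(t),\phi)=\int_0^t\big[\nu(w,\Delta\phi)+b(u,\phi,w)+b(w,\phi,\tilde u)
+(g-F(z_0,\delta),\phi)\big]ds.
$$
By (\ref{apriori}), (\ref{G}) and (\ref{F}), the integrand is bounded in
absolute value by
$$
C_\phi\big(\|w\|+|\delta|\,|z-z_0|+|y|\big),
$$
where constants $C_\phi$ may also depend on $\phi$. By Lemma \ref{two} this is
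at most $C_\phi s|\delta|$. Hence $|(e(t),\phi)|\le C_\phi t^2|\delta|$.

For any $\psi\in[L^2(\Omega)]^d$ we have $(e,\psi)=(e,P_H\psi-\phi)+(e,\phi)$.
Therefore
$$
|(e(t),\psi)|\le\omega_\psi(t)\,t|\delta|,\qquad
\omega_\psi(t):=\inf_{\phi\in\cV}\big(C\|P_H\psi-\phi\|+C_\phi t\big).
$$
The function $\omega_\psi$ is nondecreasing and independent of the controls. It
tends to $0$ with $t$ because $\cV$ is dense in $H$. Each of the $nd$
components of $M_{z_{1,0}}e,\dots,M_{z_{n,0}}e$ has the form $(e,\psi)$ with a
fixed $\psi$. If $\omega_0$ is the sum of the corresponding $\omega_\psi$, then
\begin{equation}\label{Me}
|M_{z_{i,0}}e(t)|\le\omega_0(t)\,t|\delta|,\qquad i=1,\dots,n.
\end{equation}

\head{Step 2: the swimmer.}
Since $M_{z_{i,0}}P_HF(z_0,\delta)=\sum_j\delta_j\beta_{j,i}$, integration of
(\ref{Y}) gives
$$
y_i(t)-\frac{t^2}2\sum_j\delta_j\beta_{j,i}
=\int_0^t\big[M_{z_{i,0}}e+(M_{z_i}-M_{z_{i,0}})w
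+(M_{z_i}-M_{\tilde z_i})\tilde u\big]ds.
$$
By (\ref{Me}), the first term contributes at most $\omega_0(t)t^2|\delta|$. By
(\ref{M}), Lemma \ref{two}, (\ref{apriori}) and the Cauchy--Schwarz inequality,
the other two contribute at most
$$
Ct\int_0^t\|\nabla w\|\,ds+Ct^2|\delta|\int_0^t\|\nabla\tilde u\|\,ds
\le Ct^{5/2}|\delta|.
$$
This proves (\ref{key}) with $\omega(t)=C(\omega_0(t)+\sqrt t\,)$.
\fin

\subsection{Proof of Theorem \ref{lc}}

Choose $T_0\in(0,T^*]$ with $\|L\|\,\omega(T_0)\le\sigma/4$, and let $T$ and
$X$ be as in the statement. Identify the controls that vanish outside $J$ with
$\R^m$. For $|v|\le1$ set
$$
G(v)=v-\frac2{T^2}\,\Lambda^{-1}\big(Lz(T;v)-X\big).
$$
By (\ref{key}) and the assumption on $X$,
$$
|G(v)-G(\tilde v)|\le\frac{2\|L\|\,\omega(T)}\sigma|v-\tilde v|
\le\frac12|v-\tilde v|,\qquad
|G(0)|\le\frac{2\,|Lz^*(T)-X|}{\sigma T^2}\le\frac12.
$$
So $G$ is a contraction of the closed unit ball into itself, and it has exactly
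one fixed point there. The equation $G(v)=v$ is equivalent to $Lz(T;v)=X$. This
proves Theorem \ref{lc}, and with it Corollary~\ref{cor}.
\fin

\section{Proofs of Theorems \ref{mm}(ii) and \ref{wp}}

\subsection{Proof of Theorem \ref{mm}(ii)}

For $0<|h|\le1$ let $w^h=(u(\cdot\,;ha)-u^*)/h$ and
$y^h=(z(\cdot\,;ha)-z^*)/h$. It suffices to show that $y^h$ has a uniform limit
$\hat y$ on $[0,T^*]$ as $h\to0$. Indeed, (\ref{ckform}) then holds with
$$
\rho(t)=\frac{\hat y(t)}{t^2}-\frac12\sum_ja_j\beta_j,\qquad
\zeta(h,t)=y^h(t)-\hat y(t),\qquad\rho(0)=\zeta(0,t)=0,
$$
and (\ref{key}) gives $|\rho(t)|\le\omega(t)$.

By Lemma \ref{two}, $w^h$ is bounded in $L^\infty(0,T^*;H)\cap L^2(0,T^*;V)$.
By the same lemma and (\ref{Y}), $|\dot y^h|\le C(1+\|\nabla u^*\|)$, so the
$y^h$ are equicontinuous. Thus every sequence $h\to0$ has a subsequence along
which $y^h\to\hat y$ uniformly and $w^h\rightharpoonup\hat w$ in
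$L^2(0,T^*;V)$, with $\hat w\in L^\infty(0,T^*;H)$. We show that these limits
do not depend on the sequence.

\head{Step 1.}
Divide (\ref{W}) by $h$, with $u=u^*+hw^h$, $\tilde u=u^*$ and
$g=hF(z^*+hy^h,a)$. The only term that is nonlinear in $w^h$ satisfies
$|h\,b(w^h,w^h,\phi)|\le C_\phi|h|\,\|w^h\|^2\to0$. The force term converges by
(\ref{F}). Hence $\hat w$ satisfies (\ref{W}), for a.e.\ $t$, with
$u=\tilde u=u^*$ and $g=F(z^*,a)$. The difference of two such functions
vanishes, by Lemma \ref{energy} with $g=0$ and Gronwall's inequality.

\head{Step 2.}
Equation (\ref{Y}) gives
$$
\dot y^h_i=M_{z_i^*}w^h+\big(M_{z_i^*+hy_i^h}-M_{z_i^*}\big)w^h
+\frac1h\big(M_{z_i^*+hy_i^h}-M_{z_i^*}\big)u^*.
$$
The middle term is at most $C|h|\,\|\nabla w^h\|$. For $\phi\in V$ the map
$\eta\mapsto M_\eta\phi$ is of class $C^1$, since its weak Jacobian
$M_\eta\nabla\phi$ is continuous by the continuity of translations in $L^2$. So
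the last term tends to $(M_{z_i^*}\nabla u^*)\hat y_i$ for a.e.\ $t$, and by
(\ref{M}) it is dominated by $C\|\nabla u^*\|$. Therefore
$$
\hat y_i(t)=\int_0^t\big[M_{z_i^*}\hat w+(M_{z_i^*}\nabla u^*)\hat y_i\big]ds.
$$
This linear equation has an integrable coefficient, so it determines
$\hat y$.
\fin

\subsection{Proof of Theorem \ref{wp}}

We use only Section 2. The set $\cA$ is open, so it contains a closed ball $K$
centered at $z_0$. Let $T\le T_1$ and $|v|\le1$. For a path
$\gamma\in C([0,T];K)$, let $u^\gamma$ solve (\ref{nse}) with the given force
$F(\gamma(t),v)$, and put
$$
(\Gamma\gamma)_i(t)=z_{i,0}+\int_0^tM_{\gamma_i}u^\gamma\,ds.
$$
By (\ref{M}) and (\ref{apriori}), $|\Gamma\gamma-z_0|\le CT$. Take two paths
with $\max|\gamma-\tilde\gamma|=D$, and let $w=u^\gamma-u^{\tilde\gamma}$. By
(\ref{F}), the difference $g$ of their forces satisfies
$2(g,w)\le CD^2+\nu\|\nabla w\|^2$. Lemma \ref{energy}, Gronwall's inequality
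and (\ref{apriori}) give $\|w\|\le CD$. Hence, by (\ref{M}),
$$
|\Gamma\gamma-\Gamma\tilde\gamma|
\le C\int_0^T\big(\|w\|+D\|\nabla u^{\tilde\gamma}\|\big)ds\le C\sqrt T\,D.
$$
For a small $T=T^*$, independent of $v$, the map $\Gamma$ is thus a contraction
of $C([0,T^*];K)$ into itself. Its fixed point $z$ gives a solution $(u^z,z)$.
Uniqueness among all solutions is Lemma \ref{two} with $\delta=0$.
\fin

\section{An illustrating example}

Examples for Corollary \ref{cor} are discussed in \cite[Section 6]{CK}. Here is
a choice of $L$ for which the rank condition of Theorem \ref{lc} always holds
under (A1)--(A3).

\head{Example 5.1: Stretching the links.}
Let $J=\{n-1,\dots,2n-3\}$ index the elastic forces, and set
$(Lz)_k=\sum_ic_{ki}(z_0)\cdot z_i$ for $k\in J$. Up to nonzero constant
factors, these $n-1$ numbers are the components of the links $z_i-z_{i-1}$
along their initial directions. We have
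$$
\mes(S(0))\,(L\beta_j)_k=(P_HF_j(z_0),P_HF_k(z_0)).
$$
This is a Gram matrix, so we need only check that the fields $P_HF_j(z_0)$,
$j\in J$, are linearly independent.

Suppose that $\sum_{j\in J}\alpha_jF_j(z_0)=\sum_i\kappa_i\xi_i$, with
$\kappa_i\in\R^d$, is orthogonal to $H$. Then this field is curl-free in
$\Omega$. The sets $\overline{S(z_{i,0})}$ are disjoint compact subsets of
$\Omega$, so each $\kappa_i\xi_i$ is curl-free in $\R^d$. If $\kappa_i\ne0$,
then $\xi_i$ is invariant under translations orthogonal to $\kappa_i$, which is
impossible for a bounded set of positive measure. So all $\kappa_i$ vanish.
Since $\kappa_1=\alpha_{n-1}(z_{2,0}-z_{1,0})$, we get $\alpha_{n-1}=0$, and
continuing along the chain gives $\alpha_j=0$ for all $j\in J$.

By Theorem \ref{lc}, at any sufficiently small time $T$ constant elastic
controls can bring these $n-1$ components simultaneously to any values within a
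fixed multiple of $T^2$ of their drifting values.

\begin{thebibliography}{99}

\bibitem{ADL} F. Alouges, A. DeSimone and A. Lefebvre, Optimal strokes for low
Reynolds number swimmers: an example, {\em J. Nonlinear Sci.} 18 (2008),
277--302.

\bibitem{Brezis} H. Brezis, {\em Functional Analysis, Sobolev Spaces and
Partial Differential Equations}, Springer, 2011.

\bibitem{CK} P. Cannarsa and A. Khapalov, Micromotions and controllability of a
swimming model in an incompressible fluid governed by 2D or 3D Navier--Stokes
equations, {\em J. Math. Anal. Appl.} 465 (2018), 100--124; arXiv:1510.03415.

\bibitem{Graves} L. M. Graves, Some mapping theorems, {\em Duke Math. J.} 17
(1950), 111--114.

\bibitem{Kh07} A. Khapalov, Local controllability for a ``swimming'' model,
{\em SIAM J. Control Optim.} 46 (2007), 655--682.

\bibitem{Kh10} A. Khapalov, {\em Controllability of Partial Differential
Equations Governed by Multiplicative Controls}, Lecture Notes in Mathematics
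1995, Springer, 2010.

\bibitem{Kh21} A. Khapalov, {\em Bio-Mimetic Swimmers in Incompressible Fluids:
Modeling, Well-Posedness, and Controllability}, Lecture Notes in Mathematical
Fluid Mechanics, Birkh\"auser, 2021.

\bibitem{KCPF} A. Khapalov, P. Cannarsa, F. S. Priuli and G. Floridia,
Well-posedness of 2-D and 3-D swimming models in incompressible fluids governed
by Navier--Stokes equations, {\em J. Math. Anal. Appl.} 429 (2015), 1059--1085;
arXiv:1501.02385.

\bibitem{SV} M. Sigalotti and J.-C. Vivalda, Controllability properties of a
class of systems modeling swimming microscopic organisms, {\em ESAIM Control
Optim. Calc. Var.} 16 (2010), 1053--1076.

\bibitem{Temam} R. Temam, {\em Navier--Stokes Equations: Theory and Numerical
Analysis}, 3rd ed., North-Holland, 1984.

\end{thebibliography}

\end{document}
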